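\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ent}{\mathsf H}

\title{The Hard-Core Model on Bipartite Spectral Expanders:\\ The Critical Point and Its Relaxation Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the phase transition of the hard-core model on $\Delta$-regular bipartite graphs with $n$ vertices per side and $\sigma_2(M_G)\le c_0\Delta$. Here $\Delta$ is fixed, $n$ is large, and $c_0$ is a small absolute constant. Nothing is assumed about short cycles, symmetry or randomness.

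Allowing different fugacities on the two sides, we show that every such graph has its own critical point, near which Glauber dynamics follows the phase diagram of the Curie--Weiss model. The relaxation time is $\Theta(n^{3/2})$ at the critical point. Two spinodal curves leave this point. At a fixed small distance from it, the relaxation time is $\Theta(n^{4/3})$ on these curves and exponential midway between them. With equal fugacities the model may miss its critical point. The relaxation time at its first dynamical threshold is always between $n^{4/3}$ and $n^{3/2}$ in order, and both extremes occur.

The main step is to determine the law of the left-right imbalance, which governs the mixture weights in the quadratic localization of Narang and Perkins. Up to constant factors, this law is given by a potential whose first several derivatives are bounded uniformly in $n$.
\end{abstract}

\section{Introduction}

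Let $G=(L\sqcup R,E)$ be a $\Delta$-regular bipartite graph with $|L|=|R|=n$. The hard-core model with fugacities $\lambda_L,\lambda_R>0$ is the distribution
\[
\mu(I)=\frac{\lambda_L^{|I\cap L|}\lambda_R^{|I\cap R|}}{Z_G}
\]
on the independent sets of $G$. Glauber dynamics for $\mu$ resamples one uniformly random vertex per step. Its \emph{relaxation time} $\Trel$ is the inverse of its spectral gap.

For $\lambda_L=\lambda_R=\lambda$, the dynamics mixes rapidly on every such graph below the tree uniqueness threshold $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta\sim\e/\Delta$~\cite{CLV}. Above this threshold it is exponentially slow on random regular bipartite graphs~\cite{MWW}. At $\lambda_c(\Delta)$ itself, Chen, Chen, Yin and Zhang~\cite{CCYZ} proved a polynomial upper bound and a worst-case lower bound $\Omega(n^{4/3})$ on the mixing time. Ju, Liu and Yin~\cite{JLY} constructed regular bipartite graphs with near-critical lower bounds that carry a factor $n^{3/2}$ and grow exponentially in $n(\lambda-\lambda_c)^2$. On random regular bipartite graphs, Galanis and \v Stefankovi\v c~\cite{GS} proved rapid mixing within a phase for each fixed $\lambda>\lambda_c(\Delta)$.

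Less is known about a given expander. Its short cycles can move the transition away from $\lambda_c(\Delta)$, and its two sides need not look alike. The criterion of Hadas and Peled~\cite{HP} gives long-range order on good expanders for $\lambda\ge C\log\Delta/\Delta$, a logarithmic factor above uniqueness. Narang and Perkins~\cite{NP} gave a sampler for $\lambda\le(1-\xi)/\sigma_2(M_G)$, where $M_G$ is the biadjacency matrix and $\xi>0$ is fixed. They write $\mu$ as a one-parameter mixture of measures with localized left-right imbalance, and show that every component mixes rapidly. Their algorithm estimates the mixture weights numerically and needs no information about their shape.

The components are well behaved far past $\e/\Delta$, so the whole phase transition must be visible in this one sequence of weights. This raises a question: what shapes can the sequence take on an arbitrary expander? We show that it always undergoes the bifurcation of the Curie--Weiss model, at a point that depends on the graph.

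To state this, put $\eps:=\sigma_2(M_G)/\Delta$ and use coordinates $(z,h)$ defined by
\[
\ell_L:=\log(1+\lambda_L)=\frac{z\e^{h}}\Delta,\qquad
\ell_R:=\log(1+\lambda_R)=\frac{z\e^{-h}}\Delta .
\]
The usual model is the case $h=0$, where $z=\Delta\log(1+\lambda)$.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,\delta_0>0$ with the following property. Fix $\Delta\ge4$ and $D\ge1$, let $n$ be sufficiently large, and suppose that $\eps\le c_0$. Then there are a number $z_c=\e+O(\sqrt\eps)$, a Lipschitz function $H=O(\sqrt\eps)$ on $[\e-\delta_0,\e+\delta_0]$, and continuous functions $h_-\le H\le h_+$. The three functions coincide for $z\le z_c$, and
\[
h_+(z)-H(z)\asymp H(z)-h_-(z)\asymp(z-z_c)^{3/2}\qquad\text{for }z>z_c .
\]
For $|z-\e|\le\delta_0$ and $|h|\le\delta_0$, write $\tau:=z-z_c$ and $d:=\min_\pm|h-h_\pm(z)|$. The following hold, with implied constants depending only on $\Delta$ and $D$.
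\begin{enumerate}[(i)]
\item If $\tau\le Dn^{-1/2}$ and $|h-H(z)|\le Dn^{-3/4}$, then $\Trel\asymp n/(|\tau|+n^{-1/2})$.
\item If $h\notin(h_-(z),h_+(z))$, then $\Trel\lesssim n/(\max\{-\tau,0\}+d^{2/3}+n^{-1/2})$.
\item If $\tau\ge n^{-1/2}$ and $h\notin(h_-(z),h_+(z))$, then $\Trel\lesssim n^{4/3}\tau^{-1/3}$. If also $d=0$, then $\Trel\asymp n^{4/3}\tau^{-1/3}$.
\item If $\tau\ge n^{-1/2}$ and $h\in(h_-(z),h_+(z))$, then
\[
n\tau^{-1}\e^{B}\lesssim\Trel\lesssim n^{3/2}\e^{B}\qquad\text{for some }B\asymp n\,d^{3/2}\tau^{-1/4}.
\]
\end{enumerate}
\end{theorem}

We call $(z_c,H(z_c))$ the \emph{critical point} of $G$ and the graphs of $h_\pm$ its \emph{spinodal curves}. Along $h=H(z)$, the theorem gives the critical exponent $3/2$ and the window $n^{-1/2}$ known for the Curie--Weiss model~\cite{LLP,DLP}. The spinodal exponent $4/3$ is familiar from the mean-field Potts model~\cite{CDLLPS}. To our knowledge, even the existence of a sharp transition had not been established for arbitrary expanders of a fixed degree.

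The usual model moves along the line $h=0$, which may or may not contain the critical point. Its first dynamical threshold is
\[
z_*:=\min\{z\ge z_c:\ h_-(z)\le0\le h_+(z)\}.
\]

\begin{corollary}\label{cor:zero}
Under the hypotheses of Theorem~\ref{thm:main}, let $h=0$. Then $z_*$ exists, $\Trel\lesssim n^{3/2}$ for $\e-\delta_0\le z\le z_*$, and
\[
\Trel\asymp n^{4/3}\bigl(z_*-z_c+n^{-1/2}\bigr)^{-1/3}\qquad\text{at }z=z_* .
\]
If an automorphism of $G$ exchanges $L$ and $R$, then $H\equiv0$ and $z_*=z_c$.
\end{corollary}

In particular, every bipartite double cover with $\eps\le c_0$ has relaxation time $\Theta(n^{3/2})$ at its own critical fugacity. The next theorem computes the critical point in two examples and shows that the exponent $4/3$ also occurs.

\begin{theorem}\label{thm:examples}
Fix a sufficiently large $\Delta$ and let $h=0$. The following hold with probability $1-o(1)$.
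\begin{enumerate}[(a)]
\item If $G$ is a uniformly random $\Delta$-regular bipartite graph, then its critical point is within $O(n^{-4/5})$ of $(\Delta\log(1+\lambda_c(\Delta)),0)$, and $\Trel\asymp n^{3/2}$ at $\lambda=\lambda_c(\Delta)$.
\item Let $\Delta$ and $n$ be even. Take a uniformly random bipartite graph with $n/2$ left vertices of degree $\Delta$ and $n$ right vertices of degree $\Delta/2$, and obtain $G$ by duplicating every left vertex. Then
\[
H(z_c)=\frac{3-\e}{4\Delta}+O(\Delta^{-2})+o(1).
\]
Moreover, $\Trel\lesssim n^{4/3}$ for $\e-\delta_0\le z\le z_*$, and $\Trel\asymp n^{4/3}$ at $z_*$.
\end{enumerate}
\end{theorem}

Our results concern the relaxation time in a neighborhood of the critical point. We do not determine the total variation mixing time, and we do not claim that the line $h=0$ stays between the spinodal curves after $z_*$. The constant $c_0$ is not optimized, and the hypothesis $\eps\le c_0$ forces $\Delta$ to be large.

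\subsection{A Smooth Potential for the Imbalance}

It is convenient to allow several particles on a vertex. The \emph{Poisson lift} of $\mu$ is the measure $\hat\mu(\eta)\propto\prod_v\ell_v^{\eta_v}/\eta_v!$ on vectors $\eta\in\mathbb Z_{\ge0}^{L\sqcup R}$ with independent support. Here $\ell_v$ is $\ell_L$ or $\ell_R$ according to the side of $v$. The support of $\eta$ has law $\mu$, and the normalizing constant is again $Z_G$.

Let $W(a,b)$ be the total weight of the vectors with $a$ particles in $L$ and $b$ particles in $R$, and call $m=a-b$ the \emph{imbalance}. Put $N:=n/\Delta$. The mean-field potential is
\[
V^0_z(w):=-\max_{x-y=w}S^0_z(x,y),\qquad
S^0_z(x,y):=x\log\frac{\e z}{x}+y\log\frac{\e z}{y}-xy .
\]

\begin{theorem}\label{thm:potential}
Fix an integer $r\ge2$. Suppose that $\eps$ is sufficiently small and $N$ is sufficiently large in terms of $r$. Then there is a smooth function $V_z(w)$ of $(z,w)\in[2,3]\times[-8,8]$ with $|V|\lesssim1$ and $\|\nabla(V-V^0)\|_{C^r}\lesssim\sqrt\eps$ such that
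\begin{equation}\label{eq:potential}
\sum_{a-b=m}W(a,b)\asymp N^{-1/2}\exp\bigl(hm-NV_z(m/N)\bigr)\qquad\text{for }|m|\le8N .
\end{equation}
The implied constants depend only on $r$.
\end{theorem}

The potential $V$ depends on $G$ and need not approach $V^0$ as $n\to\infty$, so a mean-field approximation cannot locate the critical window. What matters is that $V$ is close to $V^0$ in several derivatives. This amounts to $O(N)$ bounds on higher cumulants, whereas a Poincar\'e inequality directly gives only $O(N^{j/2})$ for the $j$th.

We encode the weights $W(a,b)$ in an auxiliary spin system whose two sides can be resampled alternately from product measures. Each resampling step contracts an $L^2$ gradient by a factor $O(\eps)$. It increases higher derivatives by at most a constant factor, independent of $\eps$. Interpolating between these estimates shows that the limit is smooth, as in Bernstein's inverse theorem of approximation theory.

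\subsection{From the Potential to the Relaxation Time}

We apply the localization of~\cite{NP} to the Poisson lift. The components satisfy a uniform Poincar\'e inequality, by the cancellation found in~\cite{NP} and the Bochner method of~\cite{BCDP,KKO}; see also~\cite{CCCYZ,GJMPPS}. The mixture weights are the law of $-m$ convolved with a discrete Gaussian. A two-scale decomposition of the variance, in the spirit of~\cite{GOVW,BBD}, then reduces the problem to one dimension. There the relaxation time is governed by the flattest stretch of the potential and by the height of its barrier.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} collects the tools we use. Theorem~\ref{thm:potential} is proved in Section~\ref{sec:potential}, Theorem~\ref{thm:main} and Corollary~\ref{cor:zero} in Section~\ref{sec:dynamics}, and Theorem~\ref{thm:examples} in Section~\ref{sec:examples}.

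\section{Preliminaries}\label{sec:prelim}

Throughout, $M:=M_G$, $q:=1-1/N$, and $N$ is large. We assume that $2\le z\le3$ and $z\e^{|h|}\le4$. Since $h$ enters $W(a,b)$ only through the factor $\e^{h(a-b)}$, this does not restrict $h$ in Theorem~\ref{thm:potential}.

\subsection{The Poisson lift}

Let $P(a,b)$ be the probability that $a$ independent uniform points of $L$ and $b$ independent uniform points of $R$ span no edge. Then
\begin{equation}\label{eq:W}
W(a,b)=\frac{(Nz\e^h)^a}{a!}\,\frac{(Nz\e^{-h})^b}{b!}\,P(a,b).
\end{equation}
If $u$ is the fraction of $L$ having no neighbor among the $b$ points, then $P(a,b)=\E u^a$ and $\E u=q^b$. As $\E u^{a+1}\ge\E u^a\,\E u$, we get
\begin{equation}\label{eq:ratio}
q^b\le\frac{P(a+1,b)}{P(a,b)}\le1,
\end{equation}
and symmetrically in $b$. Hence $q^{ab}\le P(a,b)\le1$.

Let $\pi$ be the law of $m$ under $\hat\mu$. Since $W(a+1,b)/W(a,b)\le4N/(a+1)$,
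\begin{equation}\label{eq:tail}
\pi_{m+1}\le\tfrac12\pi_m\quad\text{and}\quad\pi_{-m-1}\le\tfrac12\pi_{-m}\qquad\text{for }m\ge\lfloor8N\rfloor .
\end{equation}

\subsection{Poincar\'e inequalities}

Define
\[
\cE(f):=\E_\mu\sum_{v\in I}\bigl(f(I)-f(I\setminus v)\bigr)^2,\qquad
\hat\cE(F):=\E_{\hat\mu}\sum_v\eta_v\bigl(F(\eta)-F(\eta-\delta_v)\bigr)^2,
\]
and let $C_\mu:=\sup_f\Var_\mu(f)/\cE(f)$. For $\Delta\ge4$ the fugacities are bounded, so the Dirichlet form of Glauber dynamics is comparable to $\cE/n$. Thus $\Trel\asymp nC_\mu$. Testing on $f=\mathbf 1\{v\in I\}$ shows that $C_\mu\gtrsim1$.

We use the Efron--Stein inequality in the following form. Under a product measure, $\Var f\le\sum_i\E(f-f_i)^2$ whenever $f_i$ does not depend on coordinate $i$.

For a positive law $\kappa$ on an interval of $\mathbb Z$, put $c_j:=\min\{\kappa_j,\kappa_{j+1}\}$. Let $C(\kappa)$ be the best constant $C$ in $\Var_\kappa\varphi\le C\sum_jc_j(\varphi(j+1)-\varphi(j))^2$. The discrete Hardy inequality~\cite{Miclo} states that, for every base point $i_0$,
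\begin{equation}\label{eq:hardy}
C(\kappa)\le4\max\{B_+,B_-\},\qquad
B_+:=\sup_{i>i_0}\Bigl(\sum_{j\ge i}\kappa_j\Bigr)\Bigl(\sum_{i_0\le j<i}c_j^{-1}\Bigr),
\end{equation}
where $B_-$ is the mirror image of $B_+$.

\subsection{Two facts about smooth functions}

The Landau--Kolmogorov inequality says that, on a fixed box and for $r\le s$,
\begin{equation}\label{eq:LK}
\|\varphi\|_{C^r}\lesssim\|\varphi\|_\infty^{1-r/s}\|\varphi\|_{C^s}^{r/s}.
\end{equation}
Next, let $j\ge1$. If $|\varphi^{(j)}|\ge\gamma$ on an interval of length $l$, then taking a $j$th finite difference gives
\begin{equation}\label{eq:osc}
\max\varphi-\min\varphi\gtrsim_j\gamma\,l^{\,j}\qquad\text{on that interval.}
\end{equation}

\section{Proof of Theorem~\ref{thm:potential}}\label{sec:potential}

Most of the work goes into the following estimate. Constants in this section depend only on $A$ and on the number of derivatives considered.

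\begin{proposition}\label{prop:slices}
Fix $A\ge2$ and $r$. If $\eps$ is small enough and $N$ is large enough, there is a smooth function $g$ on $[1/A,A]^2$ with $\|\nabla g\|_{C^r}\lesssim\sqrt\eps$ such that
\[
P(a,b)\asymp\exp\bigl(N(g(x,y)-xy)\bigr)\qquad\text{whenever }(x,y)=(a,b)/N\in[1/A,A]^2 .
\]
\end{proposition}

\subsection{An auxiliary spin system}

Set $K:=\lceil2AN\rceil$, so that $K\asymp N$. Add a symbol $*$ to each of $L$ and $R$. On either enlarged set, let $\nu_0$ give mass $1/2$ to $*$ and mass $1/(2n)$ to each vertex. Define
\[
U(u,v):=\frac{M_{uv}-1/N}{q}\quad(u\in L,\ v\in R),\qquad U(*,\cdot)=U(\cdot,*):=0 .
\]
Then $1-U=(1-M)/q$ on $L\times R$. Regularity and the definition of $\eps$ give
\begin{equation}\label{eq:U}
|U|\le1,\qquad0\le1-U\le q^{-1},\qquad\int|U(u,v)|\,\nu_0(dv)\le\frac1N,\qquad\|U\|_{L^2(\nu_0)\to L^2(\nu_0)}\le\frac\eps N,
\end{equation}
and the same holds with the sides exchanged.

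A configuration is a pair $X\in(L\cup\{*\})^K$, $Y\in(R\cup\{*\})^K$. Let $a(X)$ and $b(Y)$ count the coordinates different from $*$. For $\theta$ in the box $\Theta:=\{\|\theta\|_\infty\le\log(3A^2)+3\}$, consider the law whose density with respect to the product of the measures $\nu_0$ is proportional to
\[
\e^{\theta_1a(X)+\theta_2b(Y)}\prod_{i,j}\bigl(1-U(x_i,y_j)\bigr).
\]
Its normalizing constant is
\begin{equation}\label{eq:Xi}
\Xi(\theta)=4^{-K}\sum_{a,b}\binom Ka\binom Kb\e^{\theta_1a+\theta_2b}q^{-ab}P(a,b).
\end{equation}
Write $F:=K^{-1}\log\Xi$. If $U$ were zero, $F$ would equal $F_0(\theta):=\sum_{i=1}^2\log\frac{1+\e^{\theta_i}}2$.

Given $Y$, the coordinates of $X$ are independent with common law
\[
\nu_Y(du)\propto\e^{\theta_1\mathbf 1\{u\ne*\}}\prod_j\bigl(1-U(u,y_j)\bigr)\,\nu_0(du).
\]
The unnormalized density equals $1$ at $*$ and is bounded, because $q^{-K}\lesssim1$. Consequently $\nu_Y(*)\gtrsim1$, and there is a constant $\Lambda\ge2$ such that $\nu_Y$ belongs to the convex set
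\[
\cP:=\{\text{probability measures }\nu\le\Lambda\nu_0\}
\]
for every $Y$. The symbol $*$ was added to obtain this bound even when the neighbors of $Y$ cover $L$.

For a symmetric function $f$ of $X$, put $(Tf)(Y):=\int f\,d\nu_Y^{\otimes K}$. Define $T$ on functions of $Y$ in the same way. Let $D_if$ be $f$ minus the value of $f$ after coordinate $i$ is replaced by $*$.

\subsection{Two estimates for one resampling step}

The first estimate uses expansion. Define
\[
\Gamma(f)^2:=\sup_{\nu\in\cP}K^2\int(D_1f)^2\,d\bigl(\nu_0\otimes\nu^{\otimes(K-1)}\bigr).
\]
For $\nu,\nu'\in\cP$, we have $|\nu-\nu'|\le\Lambda\nu_0$. Differentiating along the segment from $\nu'$ to $\nu$ therefore gives
\begin{equation}\label{eq:segment}
\Bigl|\int f\,d\nu^{\otimes K}-\int f\,d\nu'^{\otimes K}\Bigr|\le\Lambda\,\Gamma(f).
\end{equation}

\begin{lemma}\label{lem:contract}
$\Gamma(Tf)\le C\eps\,\Gamma(f)$.
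\end{lemma}

\begin{proof}
Fix $y_2,\dots,y_K$, and let $\nu:=\nu_{(*,y_2,\dots,y_K)}$. Replacing the first coordinate by $y$ multiplies $\nu$ by $1+\psi_y$, where
\[
\psi_y(u):=\frac{s_y-U(u,y)}{1-s_y},\qquad s_y:=\int U(u,y)\,\nu(du),\qquad|s_y|\le\frac\Lambda N\le\frac12 .
\]
Hence $D_1Tf(y,y_2,\dots,y_K)$ is the covariance under $\nu^{\otimes K}$ of $f$ with $e_y:=\prod_i(1+\psi_y(x_i))$. By duality and Cauchy--Schwarz,
\begin{equation}\label{eq:bessel}
\int(D_1Tf)^2\,\nu_0(dy)\le\|Q\|\,\Var_{\nu^{\otimes K}}(f).
\end{equation}
Here $Q$ is the operator on $L^2(\nu_0)$ with kernel
\[
\operatorname{Cov}(e_y,e_{y'})=\bigl(1+k(y,y')\bigr)^K-1,\qquad k(y,y'):=\int\psi_y\psi_{y'}\,d\nu .
\]

The kernel $k$ is positive semidefinite. For $\varphi\in L^2(\nu_0)$, the form $\langle\varphi,k\varphi\rangle$ is the variance under $\nu$ of the function $U(\varphi/(1-s))$. So \eqref{eq:U} gives $\|k\|\le4\Lambda\eps^2/N^2$. It also gives $k(y,y)\le4\Lambda/N$.

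By Schur's inequality, the norm of an entrywise product of two positive semidefinite kernels is at most the norm of one times the largest diagonal entry of the other. Therefore
\[
\|Q\|\le\|k\|\sum_{j\ge1}\binom Kj\Bigl(\frac{4\Lambda}N\Bigr)^{j-1}\le\|k\|\,K\e^{4\Lambda K/N}\lesssim\frac{\eps^2}K .
\]
Efron--Stein gives $\Var_{\nu^{\otimes K}}(f)\le\Lambda\Gamma(f)^2/K$. Thus \eqref{eq:bessel} is $O(\eps^2\Gamma(f)^2/K^2)$ for every choice of $y_2,\dots,y_K$.
\end{proof}

The second estimate uses only regularity. For a symmetric $f$ that may also depend smoothly on $\theta$, define
\[
\|f\|_s:=\max_{j+|\beta|\le s}\ \sup_{\theta\in\Theta,\ \nu\in\cP}K^j\int\bigl|\partial_\theta^\beta D_1\cdots D_jf\bigr|\,d\bigl(\nu_0^{\otimes j}\otimes\nu^{\otimes(K-j)}\bigr).
\]

\begin{lemma}\label{lem:growth}
$\|Tf\|_s\le C_s\|f\|_s$.
\end{lemma}

\begin{proof}
Let $j+|\beta|\le s$, fix $y_{j+1},\dots,y_K$, and put $\nu:=\nu_{(*,\dots,*,y_{j+1},\dots,y_K)}$. For $t\in[0,1]^j$, let $\nu^t$ be the probability measure proportional to $\prod_{i\le j}(1-t_iU(\cdot,y_i))\,\nu$. The product is at most $q^{-j}$ and has $\nu$-integral at least $1-j\Lambda/N$. Hence $\nu^t\le(1+C/K)\nu$. Also,
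\[
\partial_\theta^\beta D_1\cdots D_jTf=\int_{[0,1]^j}\partial_\theta^\beta\,\partial_{t_1}\cdots\partial_{t_j}\Bigl(\int f\,d(\nu^t)^{\otimes K}\Bigr)dt .
\]
By the product rule and the symmetry of $f$, the integrand is a sum of boundedly many terms of the form
\begin{equation}\label{eq:term}
K(K-1)\cdots(K-l+1)\int\partial_\theta^{\beta'}f\ d\bigl(\chi_1\otimes\dots\otimes\chi_l\otimes(\nu^t)^{\otimes(K-l)}\bigr),\qquad l+|\beta'|\le s .
\end{equation}
Each $\chi_p$ is a derivative of $\nu^t$ of positive order. It involves the variables $t_i$ for $i$ in a possibly empty set $J_p$, and these sets partition $\{1,\dots,j\}$. Every $\chi_p$ has total mass zero, so we may replace $f$ by $D_1\cdots D_lf$ in \eqref{eq:term}.

The density of $\nu^t$ with respect to $\nu_0$ is a quotient whose denominator is the integral of the numerator and is at least $1/2$. Any derivative of the numerator in $\theta$ and in the variables $t_i$, $i\in J$, is at most $C\prod_{i\in J}|U(u,y_i)|$ in absolute value. The quotient rule therefore gives $|\chi_p|\le Cb_p\,\nu_0$. Here $b_p(u)$ is a sum of boundedly many products, each consisting of one factor $\prod_{i\in J}|U(u,y_i)|$ and several factors $\int\prod_{i\in J'}|U(u',y_i)|\,\nu_0(du')$. Each $i\in J_p$ occurs exactly once in each product.

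Now average over independent $y_1,\dots,y_j\sim\nu_0$. By \eqref{eq:U}, for all fixed $u_1,\dots,u_l$,
\[
\E\prod_pb_p(u_p)\lesssim N^{-j}.
\]
We also have $(\nu^t)^{\otimes(K-l)}\le C\nu^{\otimes(K-l)}$, and $\nu\in\cP$ does not depend on $y_1,\dots,y_j$. So the mean absolute value of \eqref{eq:term} is $O(N^{-j}\|f\|_s)$. This holds for all $y_{j+1},\dots,y_K$, and $K\asymp N$.
\end{proof}

\begin{lemma}\label{lem:smooth}
For each $r$, if $\eps$ is small enough then $\|\nabla F-\nabla F_0\|_{C^r(\Theta)}\lesssim\sqrt\eps$.
\end{lemma}

\begin{proof}
Let $f_0:=a(X)/K$, $f_t:=T^tf_0$ and $\Phi_t(\theta):=f_t(*,\dots,*)$. Then $\Phi_1=\partial_1F_0$. Alternating resampling preserves the law of the spin system, and it reaches the all-$*$ state with positive probability from every state. Hence $\Phi_t\to\E f_0=\partial_1F$ pointwise.

Both $\Phi_t$ and $\Phi_{t+1}$ are integrals of $f_t$ against the $K$th power of a measure in $\cP$, namely $\delta_*$ and $\nu_{(*,\dots,*)}$. Since $\Gamma(f_0)\le1$, Lemma~\ref{lem:contract} and \eqref{eq:segment} give
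\[
\|\Phi_{t+1}-\Phi_t\|_\infty\le\Lambda(C\eps)^t .
\]
Since $\|f_0\|_{2r}\le1$, Lemma~\ref{lem:growth} gives $\|\Phi_t\|_{C^{2r}}\le C_{2r}^{\,t}$. By \eqref{eq:LK},
\[
\|\Phi_{t+1}-\Phi_t\|_{C^r}\lesssim(C'\eps)^{t/2}.
\]
Sum over $t\ge1$. The argument for $\partial_2F$ is the same.
\end{proof}

\subsection{Extracting the coefficients}

\begin{proof}[Proof of Proposition~\ref{prop:slices}]
Apply Lemma~\ref{lem:smooth} with $r+2$ derivatives. The point $\zeta:=(a,b)/K$ lies in $[1/(3A^2),1/2]^2$. On this square $(\nabla F)^{-1}$ is well defined and is $O(\sqrt\eps)$-close to $(\nabla F_0)^{-1}$ in $C^r$. Its values are at distance at least $2$ from the boundary of $\Theta$. Choose $\theta$ with $\nabla F(\theta)=\zeta$. We claim that
\begin{equation}\label{eq:lclt}
\mathbb P_\theta\bigl(a(X)=a,\ b(Y)=b\bigr)\asymp K^{-1}.
\end{equation}

Given $Y$, the count $a(X)$ is binomial with parameter $\nu_Y(L)$, which is bounded away from $1$. For a small constant $c'$, Markov's inequality and a Chernoff bound give
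\[
\mathbb P_\theta\bigl(\nu_Y(L)<c'\bigr)\le2\,\mathbb P_\theta\bigl(a(X)\le2c'K\bigr)\le2\e^{2c'K+K(F(\theta_1-1,\theta_2)-F(\theta))}\le2\e^{-cK},
\]
because $\partial_1F\gtrsim1$ on $\Theta$. The same holds with the sides exchanged. Conditioning on $Y$ or on $X$ shows that the characteristic function of $(a(X),b(Y))$ has modulus at most $\e^{-cK|\xi|^2}+2\e^{-cK}$ for $\xi\in[-\pi,\pi]^2$.

The third derivatives of $F$ are bounded, and $\nabla^2F$ is bounded and uniformly positive definite. Take any sequence of instances with $K\to\infty$ along which $\nabla^2F(\theta)$ converges. The Laplace transforms of the centered counts divided by $\sqrt K$ then converge to that of a nondegenerate Gaussian. Fourier inversion and dominated convergence show that $K$ times the probability in \eqref{eq:lclt} converges to the density of this Gaussian at zero. By compactness, \eqref{eq:lclt} follows.

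Let $F^*$ and $F_0^*$ denote the Legendre transforms. By \eqref{eq:Xi} and \eqref{eq:lclt}, and by Stirling's formula,
\[
4^{-K}\binom Ka\binom Kbq^{-ab}P(a,b)\asymp K^{-1}\e^{-KF^*(\zeta)},\qquad
4^{-K}\binom Ka\binom Kb\asymp K^{-1}\e^{-KF_0^*(\zeta)} .
\]
Divide, and use $q^{ab}\asymp\e^{-Nxy}$ and $\nabla F^*=(\nabla F)^{-1}$. This proves the proposition with
\[
g(x,y):=\frac KN\,(F_0^*-F^*)\Bigl(\frac{Nx}K,\frac{Ny}K\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
Let $A$ be a large absolute constant, and let $|a-b|\le8N$. By \eqref{eq:W} and \eqref{eq:ratio},
\[
q^{a+b+1}\frac{(Nz)^2}{(a+1)(b+1)}\le\frac{W(a+1,b+1)}{W(a,b)}\le\frac{(Nz)^2}{(a+1)(b+1)} .
\]
This ratio is at least $2$ if $\min\{a,b\}\le N/A$, and at most $1/2$ if $\max\{a,b\}\ge(A-1)N$. Thus the terms with $(a,b)/N\in[1/A,A]^2$ carry a constant fraction of the sum in \eqref{eq:potential}. For these terms, Proposition~\ref{prop:slices} with $r+2$ derivatives gives
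\[
W(a,b)\asymp N^{-1}\exp\bigl(hm+N(S_z^0+g)(x,y)\bigr).
\]

Along each line $x-y=w$, the second derivative of $S^0_z+g$ lies in $[-C,-1]$. The maximizer of $S_z^0$ on this line solves $xy\,\e^{x+y}=z^2$, so it lies in $[2/A,A/2]^2$ when $A$ is large. Define
\[
V_z(w):=-\max_{x-y=w}(S_z^0+g)(x,y).
\]
The implicit function theorem gives the bound on $\nabla(V-V^0)$. Summing over the lattice points of the line gives \eqref{eq:potential}. Finally, $q^{ab}\le P(a,b)\le1$ shows that $g$, and hence $V$, is bounded.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:dynamics}

Let $V$ be given by Theorem~\ref{thm:potential} with $r=21$, and keep the constant $A$ from its proof. Primes on $V$ denote derivatives in $w$. Estimates on the shape of $V$ have absolute constants. Other constants may now depend on $\Delta$ and $D$, so $N\asymp n$.

\subsection{The shape of the potential}\label{sec:shape}

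At the maximizer defining $V^0_z(w)$, we have $xy\,\e^{x+y}=z^2$ and
\[
(V^0_z)''(w)=\frac{1-xy}{x+y+2xy}.
\]
For $z=\e$ this is positive unless $w=0$. Expanding around $(z,w)=(\e,0)$ gives
\[
(V_z^0)''(w)=\frac{w^2}{32}-\frac{z-\e}{4\e}+O\bigl(w^4+(z-\e)^2\bigr).
\]
Choose a small $\bar w>0$, then a much smaller $\delta_0$, and then a much smaller $c_0$. For $|z-\e|\le\delta_0$ we obtain
\begin{equation}\label{eq:cusp}
V''''\asymp1\ \text{ and }\ -\partial_zV''\asymp1\quad\text{for }|w|\le\bar w,\qquad
V''\gtrsim1\quad\text{for }\bar w/2\le|w|\le8 .
\end{equation}

Since $V^0_z$ is even, $V_z'''$ has a unique zero $w_z=O(\sqrt\eps)$ in $[-\bar w,\bar w]$. The function $z\mapsto-V_z''(w_z)$ has derivative $-(\partial_zV'')(w_z)\asymp1$, and its value at $z=\e$ is $O(\sqrt\eps)$. Let $z_c$ be its zero, and put $H(z):=V_z'(w_z)$. Then $z_c=\e+O(\sqrt\eps)$, the function $H=O(\sqrt\eps)$ is Lipschitz, and $-V_z''(w_z)\asymp\tau$.

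For $\tau\le0$ the function $V_z$ is convex, and we put $h_\pm:=H$. For $\tau>0$, the function $V_z''$ has exactly two zeros $w_-<w_z<w_+$. They satisfy $|w_\pm-w_z|\asymp\sqrt\tau$ and
\begin{equation}\label{eq:factor}
V_z''(w)\asymp(w-w_-)(w-w_+)\qquad\text{for }|w|\le\bar w .
\end{equation}
Put $h_+:=V_z'(w_-)$ and $h_-:=V_z'(w_+)$. Integrating \eqref{eq:factor} gives $|h_\pm-H|\asymp\tau^{3/2}$.

For $|h|\le\delta_0$, define
\[
\mathsf E(w):=N\bigl(V_z(w)-hw\bigr),\qquad|w|\le8 .
\]
Its minimum is attained in the interior. If $h\notin(h_-,h_+)$, then $\mathsf E$ first decreases and then increases, and we set $B:=0$. Otherwise $\mathsf E$ has exactly three critical points $w_1<w_2<w_3$, all in $[-\bar w,\bar w]$, and we set
\[
B:=\mathsf E(w_2)-\max\{\mathsf E(w_1),\mathsf E(w_3)\}.
\]
Let $\omega$ be the largest length of an interval on which $\mathsf E$ oscillates by at most $1$. Looking near the minimum shows that $\omega\gtrsim n^{-1/2}$.

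\subsection{Reduction to one dimension}

Let $\hat\mu^\circ$ be $\hat\mu$ conditioned on $|\eta|:=\sum_v\eta_v\le4An$, and let $\pi^\circ$ be its law of $m$. The proofs of \eqref{eq:tail} and \eqref{eq:potential} are unaffected by this truncation. So both $\pi$ and $\pi^\circ$ satisfy \eqref{eq:tail}, and both are proportional to $\e^{-\mathsf E(m/N)}$ up to constant factors for $|m|\le8N$.

\begin{lemma}\label{lem:upper}
$\Trel\lesssim n+C(\pi^\circ)$.
\end{lemma}

\begin{proof}
Given its support, $\eta$ has at most $4n$ particles in expectation. By Markov's inequality, the law of the support under $\hat\mu^\circ$ is within a factor $2$ of $\mu$. For $F(\eta):=f(\operatorname{supp}\eta)$ we therefore have $\Var_\mu f\le2\Var_{\hat\mu^\circ}F$ and $\hat\cE^\circ(F)\le2\cE(f)$, where $\hat\cE^\circ$ is the form $\hat\cE$ computed under $\hat\mu^\circ$.

Following~\cite{NP}, let $p_k\propto q^{k^2/2}$ on $\mathbb Z$. Draw $\xi\sim p$ independently of $\eta\sim\hat\mu^\circ$, and put $k:=\xi-m(\eta)$. Write $\alpha$ for the law of $k$. Given $k$, the law of $\eta$ is $\hat\mu_k(\eta)\propto\hat\mu^\circ(\eta)p_{k+m(\eta)}$. Let $\hat\cE_k$ be the corresponding form, so that $\sum_k\alpha_k\hat\cE_k=\hat\cE^\circ$.

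\smallskip\noindent\emph{The components.} We claim that
\begin{equation}\label{eq:component}
\Var_{\hat\mu_k}F\le2\hat\cE_k(F)\qquad\text{for all }k\text{ and }F .
\end{equation}
The form $\hat\cE_k$ belongs to the reversible generator $\cL$ with death rates $\eta_v$ and the following birth rates $r_v(\eta)$. The rate is zero if $\eta+\delta_v$ is not allowed. Otherwise it is $r_L=\ell_Lq^{k+m+1/2}$ for $v\in L$, and $r_R=\ell_Rq^{-k-m+1/2}$ for $v\in R$.

Write $\nabla_uF(\eta):=F(\eta+\delta_u)-F(\eta)$. When $r_u(\eta)>0$, direct expansion gives
\[
\nabla_u\cL F=\cL^u\nabla_uF-\nabla_uF-\sum_v\bigl(r_v(\eta)-r_v(\eta+\delta_u)\bigr)\nabla_vF .
\]
Here $\cL^u$ has birth rates $r_v(\eta+\delta_u)$ and death rates $\eta_v$. It is reversible for the measure $r_u\hat\mu_k$, and hence nonpositive. Since $\E(\cL F)^2=-\sum_u\E[r_u\nabla_uF\,\nabla_u\cL F]$, we get
\[
\E(\cL F)^2\ge\hat\cE_k(F)+\E\sum_{u,v}r_ur_v\Bigl(1-\frac{r_v(\eta+\delta_u)}{r_v(\eta)}\Bigr)\nabla_uF\,\nabla_vF,
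\]
where the sum is over vertices with positive birth rate.

If $|\eta|=\lfloor4An\rfloor-1$, every bracket equals $1$ and the sum is a square. Otherwise the bracket is $1-q$ for vertices on the same side, and $(M_{uv}-1/N)/q$ for vertices on opposite sides. The same-side terms are nonnegative multiples of squares. As $r_Lr_R=qz^2/\Delta^2$, the remaining terms are at least
\[
-\frac{\sigma_2(M)}q\sqrt{r_Lr_R}\sum_vr_v(\nabla_vF)^2=-\frac{\eps z}{\sqrt q}\sum_vr_v(\nabla_vF)^2 .
\]
Hence $\E(\cL F)^2\ge\frac12\hat\cE_k(F)$. Applying this to eigenfunctions of the finite irreducible generator $\cL$ proves \eqref{eq:component}.

\smallskip\noindent\emph{The mixture.} Put $\bar F(k):=\E_{\hat\mu_k}F$. The density of $\hat\mu_{k+1}$ with respect to $\hat\mu_k$ is proportional to $q^m$. On the truncated space $q^m\asymp1$ and $\hat\cE_k(q^m)\lesssim1/n$. Cauchy--Schwarz and two applications of \eqref{eq:component} give
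\[
\bigl(\bar F(k+1)-\bar F(k)\bigr)^2\lesssim n^{-1}\hat\cE_k(F).
\]
Apply the Poincar\'e inequalities for the independent variables $\xi$ and $m$ to $\bar F(\xi-m)$. This gives
\[
\Var_\alpha\bar F\le\bigl(C(p)+C(\pi^\circ)\bigr)\sum_k\alpha_k\bigl(\bar F(k+1)-\bar F(k)\bigr)^2 .
\]
By \eqref{eq:hardy} with $i_0=0$, we have $C(p)\le4(\sum_{j\ge0}q^{j^2/2})^2\lesssim n$. The law of total variance now yields
\[
\Var_{\hat\mu^\circ}F\lesssim\bigl(1+C(\pi^\circ)/n\bigr)\hat\cE^\circ(F).
\]
Thus $C_\mu\lesssim1+C(\pi^\circ)/n$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\varphi:\mathbb Z\to\mathbb R$ is nonconstant and $\varphi(m+1)=\varphi(m)$ unless $m,m+1\in[-8N,8N]$, then
\[
\Trel\gtrsim\frac{\Var_\pi\varphi}{\sum_m\pi_m(\varphi(m+1)-\varphi(m))^2}.
\]
\end{lemma}

\begin{proof}
Let $F(\eta):=\varphi(m(\eta))$ and $f(I):=\E[F\mid\operatorname{supp}\eta=I]$. Given the support $I$, the multiplicities on $I$ are independent, with laws $\kappa_i\propto\ell_v^i/i!$ for $i\ge1$. Since $\ell_v\le1$, these laws satisfy $\sum_{j\ge i}j\kappa_j\le\e\,i\kappa_i$.

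Let $\eta^v$ be $\eta$ with coordinate $v$ set to zero. Telescoping and Cauchy--Schwarz give
\[
\mathcal Q:=\E\sum_{v\in I}\bigl(F(\eta)-F(\eta^v)\bigr)^2\le\e\,\hat\cE(F).
\]
Efron--Stein gives $\E\Var(F\mid I)\le\mathcal Q$. Also $f(I)-f(I\setminus v)=\E[F(\eta)-F(\eta^v)\mid I]$, so $\cE(f)\le\mathcal Q$. Therefore
\[
\Var_\pi\varphi\le\e(1+C_\mu)\hat\cE(F).
\]
By reversibility, $\hat\cE(F)$ can be written with birth rates, whose total is $O(n)$. Neighboring values of $\pi$ are comparable on $[-8N,8N]$. Thus $\hat\cE(F)\lesssim n\sum_m\pi_m(\varphi(m+1)-\varphi(m))^2$, and the lemma follows from $\Trel\asymp n(1+C_\mu)$.
\end{proof}

\begin{proposition}\label{prop:width}
$n^2\omega^2\lesssim\Trel\lesssim n^2\omega^2\e^B$.
\end{proposition}

\begin{proof}
For the lower bound, use Lemma~\ref{lem:lower} with a tent function on an interval of length $N\omega$ where $\pi$ is constant up to a bounded factor.

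For the upper bound, apply \eqref{eq:hardy} to $\pi^\circ$, with $i_0/N$ a lattice point nearest to a global minimizer of $\mathsf E$. The function $\mathsf E$ has at most four monotone pieces, so each set $\{t\le\mathsf E\le t+1\}$ contains $O(n\omega)$ points of $\mathbb Z/N$. Summing over these level sets shows that, for $i_0<i\le8N$, the product in \eqref{eq:hardy} is at most
\[
C(n\omega)^2\exp\Bigl(\max_{[i_0/N,\,i/N]}\mathsf E-\min_{[i/N,\,8]}\mathsf E\Bigr)\lesssim n^2\omega^2\e^B .
\]
By \eqref{eq:tail}, the same bound holds for $i>8N$. The left side is handled identically. Now use Lemma~\ref{lem:upper} and $n\lesssim n^2\omega^2$.
\end{proof}

\subsection{The four regimes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:osc}, suppose that $[-8,8]$ is split into boundedly many intervals, on each of which $|\mathsf E^{(j)}|\ge N\gamma$ for some $j\le4$ and some $\gamma$. Then $\omega$ is at most a constant times the largest of the numbers $(N\gamma)^{-1/j}$. In particular, \eqref{eq:cusp} gives
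\begin{equation}\label{eq:basic}
\omega\lesssim n^{-1/4},\qquad\text{and}\qquad\omega\lesssim(n|\tau|)^{-1/2}\ \text{ if }\tau<0 .
\end{equation}

We first estimate the barrier. Suppose that $h\in(h_-,h_+)$. Integrating \eqref{eq:factor} gives
\[
h_+-V'(w)\asymp(w-w_-)^2\bigl(\sqrt\tau+|w-w_-|\bigr)\qquad\text{for }-\bar w\le w\le w_+ .
\]
Since $h_+-h\lesssim\tau^{3/2}$, the points $w_1,w_2$ are at distance $\asymp(h_+-h)^{1/2}\tau^{-1/4}\lesssim\sqrt\tau$ from $w_-$. Hence
\[
\mathsf E(w_2)-\mathsf E(w_1)\asymp n(h_+-h)^{3/2}\tau^{-1/4}.
\]
The symmetric estimate holds for $w_2,w_3$ and $h-h_-$. Therefore
\begin{equation}\label{eq:barrier}
B\asymp nd^{3/2}\tau^{-1/4}\lesssim n\tau^2 .
\end{equation}

\smallskip\noindent\emph{Part (i).} Here $B\lesssim1$, so the upper bound follows from \eqref{eq:basic} and Proposition~\ref{prop:width}. Within distance $l$ of $w_z$, the oscillation of $\mathsf E$ is $O(n(|h-H|\,l+|\tau|l^2+l^4))$. This gives $\omega\gtrsim(n|\tau|+\sqrt n)^{-1/2}$, and hence the lower bound.

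\smallskip\noindent\emph{Part (ii).} Here $B=0$. By \eqref{eq:basic}, it suffices to prove $\omega\lesssim(nd^{2/3})^{-1/2}$ when $d\ge n^{-3/4}$. Assume that $h=h_++d$; the other case is symmetric. Put $w^*:=w_z$ if $\tau\le0$, and $w^*:=w_+$ otherwise. Then $V'\le h_+$ to the left of $w^*$, and $V'$ increases to the right of $w^*$. So $J:=\{w:|V'(w)-h|\le d/2\}$ is an interval to the right of $w^*$.

For $w\in J$ with $w\le\bar w$, the function $V''$ increases on $[w^*,w]$ and $V''(w)\gtrsim(w-w^*)^2$. Thus
\[
d/2\le V'(w)-V'(w^*)\le(w-w^*)V''(w)\lesssim V''(w)^{3/2}.
\]
Together with \eqref{eq:cusp}, this shows that $V''\gtrsim d^{2/3}$ on all of $J$. Off $J$ we have $|\mathsf E'|\ge Nd/2$. Hence $\omega\lesssim(nd)^{-1}+(nd^{2/3})^{-1/2}$, and the second term dominates.

\smallskip\noindent\emph{Part (iii).} Again $B=0$. We have $|V''|\gtrsim\tau$ within $c\sqrt\tau$ of $w_z$, and $|V'''|\gtrsim\sqrt\tau$ on the rest of $[-\bar w,\bar w]$. As $\tau\ge n^{-1/2}$, this gives $\omega\lesssim l:=(n\sqrt\tau)^{-1/3}$.

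If $d=0$, then $\mathsf E'$ and $\mathsf E''$ both vanish at $w_-$ or both vanish at $w_+$. Within distance $l\le\sqrt\tau$ of that point, $|V'''|\lesssim\sqrt\tau$. So $\omega\gtrsim l$ as well. Finally, $n^2l^2=n^{4/3}\tau^{-1/3}$.

\smallskip\noindent\emph{Part (iv).} The upper bound follows from \eqref{eq:basic}, \eqref{eq:barrier} and Proposition~\ref{prop:width}. For the lower bound, put $l:=(n\tau)^{-1/2}\le\sqrt\tau$. Within distance $l$ of each of $w_1,w_2,w_3$ we have $|V''|\lesssim\tau$, so $\mathsf E$ oscillates by $O(1)$ there. Thus $\omega\gtrsim l$, which suffices if $B$ is bounded by a constant.

If $B$ exceeds a large constant, then $w_1<w_2-l$ and $w_3>w_2+l$. Let $\varphi$ rise linearly from $0$ to $1$ as $m/N$ crosses $[w_2-l,w_2+l]$. It is $0$ on $[w_1-l,w_1]$ and $1$ on $[w_3,w_3+l]$. Up to a common normalization,
\[
\Var_\pi\varphi\gtrsim nl\,\e^{-\max\{\mathsf E(w_1),\mathsf E(w_3)\}},\qquad
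\sum_m\pi_m(\varphi(m+1)-\varphi(m))^2\lesssim(nl)^{-1}\e^{-\mathsf E(w_2)} .
\]
Lemma~\ref{lem:lower} gives $\Trel\gtrsim n^2l^2\e^B=n\tau^{-1}\e^B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
At $z=\e+\delta_0$ we have $|h_\pm-H|\gtrsim\delta_0^{3/2}$, whereas $H=O(\sqrt{c_0})$. Hence $h_-<0<h_+$ there, and $z_*$ exists. For $z\le z_*$ we have $0\notin(h_-,h_+)$, so part~(ii) applies.

At $z_*$, continuity gives $d=0$. If $z_*-z_c\ge n^{-1/2}$, use part~(iii). Otherwise $|H(z_*)|\lesssim n^{-3/4}$, and we use part~(i).

An automorphism exchanging the sides makes $P$, $F$ and $g$ symmetric in their two arguments. Then $V_z$ is even, so $w_z=0$ and $H\equiv0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:examples}}\label{sec:examples}

We treat both examples together. For $j\in\{1,2\}$, let $G_0$ be a uniformly random bipartite graph with $n/j$ left vertices of degree $\Delta_1:=\Delta$ and $n$ right vertices of degree $\Delta_2:=\Delta/j$. Obtain $G$ by replacing each left vertex with $j$ copies. Then $Z_G$ is the partition function of $G_0$ at the fugacities
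\[
\lambda_1:=(1+\lambda_L)^j-1,\qquad\lambda_2:=\lambda_R .
\]
With high probability, $\sigma_2(M_{G_0})\le\sqrt{\Delta_1-1}+\sqrt{\Delta_2-1}+o(1)$~\cite{BDH}. Copying the rows multiplies the singular values by $\sqrt j$, so $\eps=O(\Delta^{-1/2})\le c_0$.

\subsection{Comparison with the Bethe free energy}

Let $\Ent$ be the binary entropy. For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, define
\[
\Phi(\alpha,\beta):=\frac{\alpha\log\lambda_1+\Ent(\alpha)}j+\beta\log\lambda_2+\Ent(\beta)+\frac\Delta j\Bigl[(1-\beta)\Ent\Bigl(\frac\alpha{1-\beta}\Bigr)-\Ent(\alpha)\Bigr],
\]
and put $\Psi(z,h):=\Delta\max\Phi$.

Ruozzi~\cite{Ruozzi} proved that the Bethe partition function is a lower bound on the partition function of any binary model with log-supermodular factors. This covers the bipartite hard-core model after the spins on one side are flipped. Taking constant marginals on each side gives $\log Z_G\ge n\max\Phi$.

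Conversely, let $e_0:=n\Delta/j$ be the number of edges of $G_0$. In the pairing model, the expected number of independent sets with $a$ left and $b$ right vertices is
\[
\binom{n/j}a\binom nb\binom{e_0-\Delta_2b}{\Delta_1a}\Big/\binom{e_0}{\Delta_1a}.
\]
The pairing is simple with probability bounded away from zero. By Markov's inequality, with high probability each of these counts is at most $n^3$ times its expectation. Thus $\log Z_G\le n\max\Phi+O(\log n)$. Comparing with \eqref{eq:tail} and \eqref{eq:potential}, we find that with high probability
\begin{equation}\label{eq:legendre}
\max_{|w|\le8}\bigl(hw-V_z(w)\bigr)=\Psi(z,h)+O\Bigl(\frac{\log n}n\Bigr)\qquad\text{for all }|z-\e|\le\delta_0,\ |h|\le\delta_0 .
\end{equation}

Fix one sequence of graphs with $n\to\infty$ that satisfy \eqref{eq:legendre} and $\eps\le c_0$. Let $\widetilde V$ be a subsequential $C^{20}$ limit of their potentials. It satisfies \eqref{eq:legendre} with no error term. Section~\ref{sec:shape} applies to it and defines $\tilde z_c$ and $\widetilde H$.

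\begin{lemma}\label{lem:stable}
If $G$ satisfies \eqref{eq:legendre} and $\eps\le c_0$, then $|z_c-\tilde z_c|+|H(z_c)-\widetilde H(\tilde z_c)|\lesssim n^{-4/5}$.
\end{lemma}

\begin{proof}
Let $z:=\min\{z_c,\tilde z_c\}$. Both $V_z$ and $\widetilde V_z$ are convex. On a fixed small interval around $0$, their derivatives lie in $[-\delta_0,\delta_0]$. There they are recovered from the left side of \eqref{eq:legendre} by Legendre duality, so they differ by $O(\log n/n)$. By \eqref{eq:LK} with $s=20$, their first three derivatives differ by $O(n^{-4/5})$.

For small $c_0$, this interval contains the zeros $w_z$ and $\tilde w_z$ of the third derivatives. By \eqref{eq:cusp}, these zeros differ by $O(n^{-4/5})$. So do the numbers $V_z''(w_z)$ and $\widetilde V_z''(\tilde w_z)$, and so do $H(z)$ and $\widetilde H(z)$. One of the two second derivatives is zero, and the other has order $|z_c-\tilde z_c|$. Since $H$ and $\widetilde H$ are Lipschitz, the lemma follows.
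\end{proof}

\subsection{Locating the critical point}

For $z$ slightly above $\tilde z_c$, choose $h$ between the spinodal curves so that the two wells of $\widetilde V_z(w)-hw$ have equal depth. Then $\Psi(z,\cdot)$ has a corner at $h$. As $z\downarrow\tilde z_c$, this $h$ tends to $\widetilde H(\tilde z_c)$ and the jump in the derivative tends to zero. The one-sided derivatives of $\Psi$ are the extreme values of $\Delta\,\partial_h\Phi$ over the maximizers of $\Phi$. So $\Phi$ has two distinct maximizers whose values of $\partial_h\Phi$ differ by $o(1)$.

The maximizers are interior, and $\Phi$ is strictly concave in $\beta$. In the variables $R_1:=\alpha/(1-\alpha-\beta)$ and $R_2:=\beta/(1-\alpha-\beta)$, stationarity in $\alpha$ and in $\beta$ reads
\begin{equation}\label{eq:tree}
R_1=\lambda_1(1+R_2)^{-(\Delta_1-1)},\qquad R_2=\lambda_2(1+R_1)^{-(\Delta_2-1)} .
\end{equation}
Its solutions stay in a compact subset of $(0,\infty)^2$. Along the second equation, $\alpha$ increases with $R_1$ at a rate bounded below, and $\beta$ decreases. Also $\partial_h\Phi=c_1\alpha-c_2\beta$ with $c_1,c_2\gtrsim1$. Hence the two maximizers merge as $z\downarrow\tilde z_c$. Between them, $\max_\beta\Phi$ has a local minimum in $\alpha$, which gives a third solution of \eqref{eq:tree}.

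Let $\phi$ be the map on $\log R_1$ obtained by composing the two equations. Three of its fixed points merge. By Rolle's theorem, at the critical point $\phi$ has a fixed point with $\phi'=1$ and $\phi''=0$. In terms of $u_i:=R_i/(1+R_i)$, these two conditions are
\[
(\Delta_1-1)(\Delta_2-1)u_1u_2=1,\qquad1-u_1=(\Delta_2-1)u_1(1-u_2).
\]
Their unique solution, and the resulting fugacities, are
\[
u_1=\frac{\Delta_1}{(\Delta_1-1)\Delta_2},\qquad u_2=\frac{\Delta_2}{(\Delta_2-1)\Delta_1},\qquad
\lambda_i=\frac{u_i}{(1-u_i)(1-u_{3-i})^{\Delta_i-1}} .
\]

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
For $j=1$, these formulas give $\lambda_1=\lambda_2=\lambda_c(\Delta)$. Part~(a) follows from Lemma~\ref{lem:stable} and Theorem~\ref{thm:main}(i).

For $j=2$, write $t:=1/(\Delta-3)$. Then
\[
\lambda_1=2t(1+t)^{\Delta-1}=2\e t\bigl(1+\tfrac32t+O(t^2)\bigr),\qquad
\lambda_2=t(1+2t)^{\Delta/2-1}=\e t\bigl(1+O(t^2)\bigr).
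\]
Since $\ell_L=\frac12\log(1+\lambda_1)$ and $\ell_R=\log(1+\lambda_2)$,
\[
2\widetilde H(\tilde z_c)=\log\frac{\ell_L}{\ell_R}=\Bigl(\frac32-\e+\frac\e2\Bigr)t+O(t^2)=\frac{3-\e}{2\Delta}+O(\Delta^{-2}).
\]
Lemma~\ref{lem:stable} gives the stated formula for $H(z_c)$, which is bounded away from zero for fixed large $\Delta$.

We have $|h_\pm(z)-H(z_c)|\lesssim|\tau|$. So there is $c=c(\Delta)>0$ such that $h_-(z)\ge c$ whenever $|\tau|\le c$. In particular, $z_*-z_c\ge c$. At $h=0$, Theorem~\ref{thm:main}(ii) gives $\Trel\lesssim n$ for $\tau\le c$. Theorem~\ref{thm:main}(iii) gives $\Trel\lesssim n^{4/3}$ for $z_c+c\le z\le z_*$, with a matching lower bound at $z_*$.
\end{proof}

\end{document}
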